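# Anchored Stochastic Thermodynamic Integration: Near-Optimal Marginal Likelihood Estimation for Well-Conditioned Analytic Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic thermodynamic integration (STI) estimates a log marginal likelihood from subsamples of the data. Its known guarantee is a bias bound, which neither controls the variance nor tracks the number of observations $N$ and the dimension $d$. We propose an anchored variant in which the subsampled chains contribute no bias, and we bound its bias and mean squared error explicitly. We assume log-concave terms with bounded, Lipschitz Hessians, a well-conditioned posterior, and a known approximate mode. If $d\le N$ and the average log-density is uniformly analytic, root mean squared error $\delta$ costs $\tilde O(N+d/\delta^2)$ single-observation evaluations. With only $k+1$ derivatives, $k\ge2$, the first term becomes $N(d/\delta)^{2/k}$. The analytic rate is optimal up to logarithms for $\log N\le d\le N$ and $N^{-1/2}\le\delta\le1$. In this class, constant accuracy takes polylogarithmically many passes over the data, whereas every full-batch first-order method needs $\Omega(d)$ passes.

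***Index Terms***— Bayesian model selection, stochastic gradient MCMC, thermodynamic integration, query complexity

## 1. INTRODUCTION

Bayesian model selection ranks models by the probability that they assign to the data $x=\{x_n\}_{n=1}^N$. For a model with parameter $\theta\in\mathbb R^d$ and conditionally independent observations, the quantity of interest is

$$\mathcal L=\log\int p(\theta)\prod_{n=1}^Np(x_n|\theta)\,d\theta. \tag{1}$$

Although $\mathcal L$ is typically of order $N$, a Bayes factor requires it to an additive error of order one.

Şimşekli, Badeau, Richard and Cemgil [1] introduced STI, which runs thermodynamic integration [2, 3] with stochastic gradient MCMC (SG-MCMC) samplers [4, 5]. For $T$ temperatures and $K$ steps of size $\epsilon$ at each, their main theorem bounds the bias by

$$O\Big(\frac1{K\epsilon}+\epsilon+\frac1{T^2}\Big). \tag{2}$$

The constant depends on $N$ and $d$ in an unspecified way, and the variance is not treated. It therefore remains unclear how much subsampling saves at a given accuracy.

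Later work has improved the samplers through extrapolation [6], noise correction [7] and multilevel coupling [8, 9]. For a strongly log-concave finite sum with condition number $\kappa$, one high-accuracy draw now costs $\tilde O(N+\kappa\sqrt{Nd})$ single-observation evaluations [10]. Subsampling has also been combined with annealed importance sampling [11]. For normalizing constants themselves, Ge, Lee and Lu [12], improving on [13], obtain error $\delta$ from $\tilde O(d^{4/3}/\delta^2)$ full gradients when $\kappa$ is bounded. This amounts to $\tilde O(Nd^{4/3}/\delta^2)$ single-observation evaluations. A better sampler alone does not remove the product of $N$ and $d$. The log-likelihood of an exact draw can have variance of order $d$, so plain averaging needs $d/\delta^2$ draws, and evaluating each one on the full data costs $N$.

In this study, we replace the product by a sum. We run a full-data chain for just one realization of the Gaussian noise, which we call the *anchor*. We then estimate how far this realization is from the average, using pairs of cheap chains that read the same observations but are driven by different noise. For well-conditioned models with log-concave terms, Lipschitz Hessians, an analytic average and $d\le N$, the cost after locating the mode is $\tilde O(N+d/\delta^2)$. We also prove a lower bound that matches for $d\ge\log N$ and $N^{-1/2}\le\delta\le1$.

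Our guarantees concern a modified estimator and a narrower class of models. Eq. 2 does not require log-concavity, and [12] requires no derivatives beyond the second.

## 2. TECHNICAL BACKGROUND

Write $f_n(\theta)=-\log p(x_n|\theta)-N^{-1}\log p(\theta)$ and $F=N^{-1}\sum_nf_n$. A *query* returns $f_n(\theta)$ and $\nabla f_n(\theta)$ for one $n$ and one $\theta$. A *pass* is $N$ queries. Matrices and tensors carry the operator norm. The letters $C,c$ denote positive universal constants, and $\tilde O$ hides powers of logarithms.

### 2.1. Stochastic Gradient Hamiltonian Monte Carlo

Consider a target proportional to $e^{-V}$, with $V=N^{-1}\sum_nV_n$. Fix $h=1/2$, and let $\nu$ be a positive measure of mass $h$ on $[0,h]\times\{1,\dots,N\}$. The trajectory with initial position $z$ and momentum $v$ is the solution of

$$q(s)=z+sv-\int(s-u)_+\nabla V_n(q(u))\,\nu(du,dn),\qquad 0\le s\le h. \tag{3}$$

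We use two choices of $\nu$.

* The measure $\nu_\infty$ is Lebesgue measure times the uniform law. Eq. 3 is then the exact dynamics $q''=-\nabla V(q)$. For $v\sim\mathcal N(0,I)$, the transition $z\mapsto q(h)$ preserves the target.
* The measure $\nu_m$ puts mass $\epsilon=h/m$ on each of $m$ independent uniform pairs $(u_i,n_i)$. The particle moves freely, except that $\epsilon\nabla V_{n_i}(q(u_i))$ is subtracted from its momentum at time $u_i$. This is stochastic gradient HMC [5] without friction and with random evaluation times, in the spirit of [14].

A *seed* is a standard Gaussian vector $\xi=(\xi_1,\dots,\xi_B)\in\mathbb R^{Bd}$. The chain with seed $\xi$ starts at $z_0=0$. Its $b$-th trajectory $q_b$ starts from $z_{b-1}$ with momentum $\xi_b$ and ends at $z_b=q_b(h)$.

### 2.2. Thermodynamic Integration

Let $\theta_0$ be an approximate mode, meaning $|\nabla F(\theta_0)|\le N^{-1/2}$. We center the gradients at $\theta_0$, as in [15], and define

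$$\phi_n(z)=N\big[f_n(\theta_0+z/\sqrt N)-f_n(\theta_0)\big]-\sqrt N\big[\nabla f_n(\theta_0)-\nabla F(\theta_0)\big]\cdot z-\tfrac12|z|^2 .$$

After one initial pass, evaluating $\phi_n$ and its gradient takes two queries. Put $\phi=N^{-1}\sum_n\phi_n$. At temperature $t\in[0,1]$ we take

$$V_n(z)=\tfrac12|z|^2+t\phi_n(z),\qquad \pi_t\propto e^{-V}.$$

This is the geometric path from a Gaussian to the rescaled posterior. Differentiating its log normalizing constant in $t$ gives [2]

$$\mathcal L=\mathcal L_0-\int_0^1\langle\phi\rangle_{\pi_t}\,dt,\qquad \mathcal L_0=-NF(\theta_0)+\frac d2\log\frac{2\pi}N, \tag{4}$$

where $\langle\cdot\rangle_{\pi_t}$ denotes expectation under $\pi_t$.

## 3. ANCHORED STOCHASTIC THERMODYNAMIC INTEGRATION

Let $G(\xi,t)=\phi(z_B)$ be the output of the exact chain. Its subsampled counterpart uses an independent copy of $\nu_m$ for each trajectory, ends at $\hat z_B$, and returns

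$$G_m(\xi,t,S)=\frac1m\sum_{i=1}^m\phi_{n_i'}(\hat z_B)$$

with fresh uniform indices $n_i'$. Here $S$ collects all the sampled times and indices.

**The anchor.** We draw one seed $\xi^\circ$ and approximate $\mathcal A(\xi^\circ)$, where $\mathcal A(\xi)=\int_0^1G(\xi,t)\,dt$, using the full data. Set

$$\rho(\xi)=\sum_{b=1}^B(1+|\xi_b|),\qquad R=3B\sqrt d .$$

If $\rho(\xi^\circ)>R$, we put $\hat{\mathcal A}=0$. Otherwise we integrate over $t$ with the $k$-point Gauss–Legendre rule on each of $T$ equal panels.

At each temperature node, we compute the trajectories by collocation, as in [16]. Divide $[0,h]$ into $T$ equal panels, and let $\Pi$ denote polynomial interpolation at the $k$ Gauss–Legendre nodes of each panel. Starting from $q\equiv0$, apply $B$ times the update

$$q(s)\leftarrow z+sv-\int_0^s(s-u)\,\Pi[\nabla V(q)](u)\,du. \tag{5}$$

Then project $q(h)$ onto the ball $\{|z|\le R\}$ and proceed to the next trajectory. Evaluating $\phi$ at the last point and applying the quadrature rule gives $\hat{\mathcal A}$.

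**The correction.** The anchor has a small bias, but it can fluctuate by order $\sqrt d$. We remove this fluctuation with subsampled chains. Let $K=2^J$ and

$$D_0=G_1,\qquad D_j=G_{2^j}-G_{2^{j-1}}\quad(1\le j\le J).$$

The two terms of $D_j$ share $\xi$ and $t$ and have independent subsamples, which we denote jointly by $S$. For each $j$ and each $i\le K2^{-j}$, independently draw a seed $\xi^{ji}$, a uniform temperature $t^{ji}$ and subsamples $S^{ji}$. Our estimator is

$$\hat{\mathcal L}=\mathcal L_0-\hat{\mathcal A}-\mathcal C,\qquad 
\mathcal C=\sum_{j=0}^J\frac{2^j}K\sum_{i=1}^{K2^{-j}}\Big[D_j(\xi^{ji},t^{ji},S^{ji})-D_j(\xi^\circ,t^{ji},S^{ji})\Big]. \tag{6}$$

The sum over $j$ is multilevel Monte Carlo [17, 8, 12]. Subtracting a term whose full-data value is known is the idea behind SVRG [18], and related two-way constructions appear in [19, 20]. Here the reference point is a realization of the sampler's noise.

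This choice has two effects. First, every bracket in Eq. 6 has mean zero, because its two seeds are exchangeable. Second, each bracket compares two seeds at the *same* temperature and on the *same* subsample. Changing $t$ or $S$ can move $G_m$ by order $d$, but this variation largely cancels. What remains is controlled by the gradient with respect to the seed, which is of order $\sqrt d$.

We make the following assumptions on all of $\mathbb R^d$, for some $\kappa\ge1$, $r>0$ and integer $k\ge2$.

* **A1.** $0\preceq\nabla^2f_n\preceq I$ for every $n$, and $\nabla^2F\succeq I/\kappa$.
* **A2.** Every $\nabla^2f_n$ is Lipschitz with constant $1/r$.
* **A3.** $F\in C^{k+1}$, and $\|\nabla^jF\|\le(j-2)!\,r^{2-j}$ for $3\le j\le k+1$.

The upper bound $I$ in A1 fixes the scale of $\theta$. We call the model *analytic* if A3 holds for all $k$ with the same $r$.

**Theorem 1.** *Assume A1–A3, let an approximate mode $\theta_0$ be given, and put $\omega=1+d/(Nr^2)$. For all integers $B\ge\kappa$, $T\ge1$ and $K=2^J\ge1$, the estimator in Eq. 6 makes at most*

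$$C\big(k^2B^2T^2N+BK\log 2K\big)$$

*queries in every run, and*

$$\big|\mathbb E\hat{\mathcal L}-\mathcal L\big|\le\beta:=CB^3d\left[e^{-B/(36\kappa)}+\Big(\frac{400B^3\sqrt\omega}T\Big)^k\right], \tag{7}$$

$$\mathbb E(\hat{\mathcal L}-\mathcal L)^2\le3\beta^2+CB^9\omega\,\frac{d\log 2K}K. \tag{8}$$

In comparison with Eq. 2, the transient in Eq. 7 is exponentially small, the quadrature error has order $k$, and the stochastic gradient step size does not appear.

**Corollary 1.** *Under the assumptions of Theorem 1, root mean squared error $\delta\in(0,1]$ is attained with*

$$\tilde O\Big(\kappa^{11}\omega\Big[k^2(d/\delta)^{2/k}N+d/\delta^2\Big]\Big)$$

*queries. For analytic models with fixed $\kappa,r$ and $d\le N$, it is attained with $\tilde O(N+d/\delta^2)$ queries.*

The proofs are in the supplementary material below. If $\theta_0$ is not given, gradient descent from $\theta_{\rm init}$ finds it in $O(\kappa\log(2+\sqrt N|\nabla F(\theta_{\rm init})|))$ further passes.

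## 4. EXAMPLE AND OPTIMALITY

### 4.1. Regression with Non-Gaussian Noise

Suppose that $x_n-C_n\theta$ has independent coordinates with density proportional to $e^{-\psi}$, where $\psi(u)=(u^2+\log\cosh u)/4$. Take a standard Gaussian prior, $N\ge4$, and designs with $\|C_n\|\le1$ and $N^{-1}\sum_nC_n^\top C_n\succeq2I/\kappa$.

On the real line $1/2\le\psi''\le3/4$, which gives A1. On the strip $|\mathrm{Im}\,u|\le\pi/4$ we have $|\psi''|\le1$. Cauchy's estimate then gives A2 and A3 for every $k$, with $r=\pi/4$ in every dimension.

Bounded $\kappa$ requires a typical observation to inform many directions. With scalar responses $\kappa$ grows with $d$, and Corollary 1 has a correspondingly worse dependence on the dimension.

### 4.2. A Matching Lower Bound

**Theorem 2.** *Let $0<\delta\le1$ and $d\ge\log N$. Consider the models whose terms $f_n$ are quadratic, with $\nabla f_n(0)=0$ and $I/4\preceq\nabla^2f_n\preceq I$. If an adaptive randomized algorithm makes at most $Q$ queries and has root mean squared error at most $\delta$ on all these models, then*

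$$Q\ge c\big(N+d\min\{\delta^{-2},N\}\big).$$

*If the algorithm accesses only $F$ and $\nabla F$, it needs at least $cd$ passes.*

These models are analytic for every $r$ and satisfy A1 with $\kappa=4$. Hence, for analytic models with fixed $\kappa\ge4$ and $r$, the query complexity is $N+d/\delta^2$ up to logarithms whenever $\log N\le d\le N$ and $N^{-1/2}\le\delta\le1$. At constant accuracy, subsampling saves a factor $d$, up to logarithms, over every full-batch first-order method.

## 5. CONCLUSION

We have shown that anchoring STI at a single realization of the noise removes the stochastic gradient bias and makes the costs of the data size and of the Monte Carlo error additive. For well-conditioned analytic models with log-concave terms, the resulting complexity is optimal up to logarithms in the range given in Section 4.2. We have not optimized the power of $\kappa$ or tested the method numerically. We do not know whether the same rate holds with Lipschitz gradients alone.

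## 6. REFERENCES

[1] U. Şimşekli, R. Badeau, G. Richard, and A. T. Cemgil, "Stochastic thermodynamic integration: efficient Bayesian model selection via stochastic gradient MCMC," *ICASSP*, 2016.

[2] A. Gelman and X. L. Meng, "Simulating normalizing constants: from importance sampling to bridge sampling to path sampling," *Statist. Sci.*, 1998.

[3] N. Friel and A. N. Pettitt, "Marginal likelihood estimation via power posteriors," *J. R. Stat. Soc. B*, 2008.

[4] M. Welling and Y. W. Teh, "Bayesian learning via stochastic gradient Langevin dynamics," *ICML*, 2011.

[5] T. Chen, E. B. Fox, and C. Guestrin, "Stochastic gradient Hamiltonian Monte Carlo," *ICML*, 2014.

[6] A. Durmus, U. Şimşekli, E. Moulines, R. Badeau, and G. Richard, "Stochastic gradient Richardson-Romberg Markov chain Monte Carlo," *NeurIPS*, 2016.

[7] X. Ye, Y. Wang, G. Lin, and C. X. Kong, "Nonconvex stochastic gradient sampling at second order accuracy via noise correction," arXiv:2612.02923, 2026.

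[8] M. B. Giles, M. B. Majka, L. Szpruch, S. Vollmer, and K. Zygalakis, "Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations," arXiv:1605.01384, 2016.

[9] N. K. Chada, B. Leimkuhler, D. Paulin, and P. A. Whalley, "Unbiased kinetic Langevin Monte Carlo with inexact gradients," arXiv:2311.05025, 2023.

[10] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342, 2026.

[11] S. A. Cameron, H. C. Eggers, and S. Kroon, "Stochastic gradient annealed importance sampling for efficient online marginal likelihood estimation," arXiv:1911.07337, 2019.

[12] R. Ge, H. Lee, and J. Lu, "Estimating normalizing constants for log-concave distributions: algorithms and lower bounds," *STOC*, 2020.

[13] N. Brosse, A. Durmus, and E. Moulines, "Normalizing constants of log-concave densities," *Electron. J. Stat.*, 2018.

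[14] N. Bou-Rabee and M. Marsden, "Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration," arXiv:2211.11003, 2022.

[15] J. Baker, P. Fearnhead, E. B. Fox, and C. Nemeth, "Control variates for stochastic gradient MCMC," *Stat. Comput.*, 2019.

[16] Y. T. Lee, Z. Song, and S. Vempala, "Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities," arXiv:1812.06243, 2018.

[17] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[18] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[19] A.-L. Haji-Ali, F. Nobile, and R. Tempone, "Multi-index Monte Carlo: when sparsity meets sampling," *Numer. Math.*, 2016.

[20] X. Wang, T. Geffner, and J. Domke, "Joint control variate for faster black-box variational inference," *AISTATS*, 2024.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

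[22] Z. Chen and S. Vempala, "Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions," *RANDOM*, 2019.

[23] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[24] S. Jiang, H. Pham, D. P. Woodruff, and Q. Zhang, "Optimal sketching for trace estimation," *NeurIPS*, 2021.

[25] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## SUPPLEMENTARY MATERIAL

We use two standard facts about a standard Gaussian vector $\xi$ [21]. The Poincaré inequality states that $\operatorname{Var}g(\xi)\le\mathbb E|\nabla g(\xi)|^2$. For $L$-Lipschitz $g$, we have $\mathbb P(g>\mathbb Eg+u)\le e^{-u^2/(2L^2)}$. The function $\rho$ is $\sqrt B$-Lipschitz and has mean at most $2B\sqrt d$, so

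$$\mathbb P(\rho>R)\le e^{-B/2},\qquad(\mathbb E\rho^8)^{1/8}\le CB\sqrt d. \tag{9}$$

Put $\Lambda=1/(r\sqrt N)$, so that $\omega=1+\Lambda^2d$. The assumptions have the following consequences.

* We have $\phi_n(0)=0$, and $\nabla\phi_n(0)=\nabla\phi(0)$ has norm at most one.
* We have $\|\nabla^2\phi_n\|\le1$, $0\preceq\nabla^2V_n\preceq I$ and $\nabla^2V\succeq I/\kappa$. In particular, $|\nabla\phi_n(z)|$ and $|\nabla V_n(z)|$ are at most $1+|z|$.
* Each $\nabla^2V_n$ is $\Lambda$-Lipschitz, and $\|\nabla^j\phi\|\le(j-2)!\,\Lambda^{j-2}$ for $3\le j\le k+1$.

Since $\int(s-u)_+\,d\nu\le1/4$, Eq. 3 and its linearizations have unique bounded solutions by the contraction principle. We write $\|\cdot\|_\infty$ for the supremum over $[0,h]$.

### S.1. Stability

The first lemma extends the contraction of exact HMC [22] to an arbitrary measure $\nu$.

**Lemma 1.** *Let $0\preceq H(u,n)\preceq I$ be real symmetric matrices, and let*

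$$y(s)=v+e(s)-\int(s-u)_+H(u,n)y(u)\,\nu(du,dn). \tag{10}$$

*(a) We have $\|y\|_\infty\le\frac43(|v|+\|e\|_\infty)$ and $|y(h)|\le|v|+\frac43\|e\|_\infty$.*

*(b) If $e=0$, $\nu=\nu_\infty$ and $N^{-1}\sum_nH(u,n)\succeq I/\kappa$, then $|y(h)|\le e^{-1/(36\kappa)}|v|$.*

*(c) If $y_1,\dots,y_B$ solve equations of this form with $v_1=0$ and $v_b=y_{b-1}(h)$, then $\max_b\|y_b\|_\infty\le2\sum_b\|e_b\|_\infty$.*

*Parts (a) and (c) also hold for complex $v$ and $e$.*

*Proof.* The integral operator has norm at most $1/4$, which gives the first bound in (a). By linearity, the second reduces to showing $|y(h)|\le|v|$ for real $v$ and $e=0$. Set

$$E=\int(h-u)\,y\cdot Hy\,d\nu,\qquad Z=\int(h-u)|Hy|\,d\nu .$$

Since $|Hy|^2\le y\cdot Hy$, Cauchy–Schwarz gives $Z^2\le E/4$. Also $|y(s)-v|\le Z$ for every $s$. Therefore

$$|y(h)|^2=|v|^2-2\int(h-u)\,v\cdot Hy\,d\nu+|y(h)-v|^2\le|v|^2-2E+3Z^2\le|v|^2-E .$$

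This proves (a). In case (b), $|y(s)-v|\le\frac14\|y\|_\infty\le|v|/3$, so $E\ge\kappa^{-1}\frac{h^2}2\cdot\frac49|v|^2=|v|^2/(18\kappa)$. Part (c) follows by iterating (a), since $(4/3)^2<2$. ∎

We can write $\nabla V_n(q)=t\nabla\phi(0)+Hq$, where $H$ is an average of Hessians. Eq. 3 then takes the form of Eq. 10, with $\|e_b\|_\infty\le|\xi_b|/2+1/4$. Part (c) shows that, for the exact and the subsampled chains alike,

$$\max_b\|q_b\|_\infty\le\rho(\xi). \tag{11}$$

In particular, $|G|$ and $|G_m|$ are at most $2\rho^2$.

**Lemma 2.** *For every $t$, $\ |\mathbb EG(\xi,t)-\langle\phi\rangle_{\pi_t}|\le C\kappa^2d\,e^{-B/(36\kappa)}$.*

*Proof.* Run a second exact chain with the same seed from an independent point $z_0'\sim\pi_t$. Then $z_B'\sim\pi_t$, and Lemma 1(b) gives $|z_B-z_B'|\le e^{-B/(36\kappa)}|z_0'|$.

Integration by parts gives $d=\langle z\cdot\nabla V\rangle_{\pi_t}\ge\langle|z|^2/\kappa-|z|\rangle_{\pi_t}$, and hence $\langle|z|^2\rangle_{\pi_t}\le4\kappa^2d$. Now apply Cauchy–Schwarz to the bound $|\phi(z)-\phi(z')|\le(1+|z'|+|z-z'|)\,|z-z'|$. ∎

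### S.2. The Gradient with Respect to the Seed

The next lemma is the main step. It is stated for gradients because the error in the *value* of $G_m$ can have variance of order $d^2/m$.

**Lemma 3.** *For every $t$ and $m$,*

$$\mathbb E|\nabla_\xi G|^2\le CB^3d,\qquad\mathbb E|\nabla_\xi G_m-\nabla_\xi G|^2\le CB^9\omega d/m .$$

*Proof.* Fix $\xi$ and $t$, so that the exact chain is deterministic. Hats refer to the subsampled chain, and $\|\cdot\|_2$ is the $L^2$ norm over $S$.

*Step 1: sampling error.* Let $g(u,n)$ be a deterministic vector-valued function with $|g|\le\alpha$. By independence, $\|\int g\,d(\nu_m-\nu_\infty)\|_2\le h\alpha/\sqrt m$. Writing $(s-u)_+=\int_0^s\mathbf 1\{u<s'\}\,ds'$ and using Minkowski's inequality, we get

$$\Big\|\sup_s\Big|\int(s-u)_+\,g\,d(\nu_m-\nu_\infty)\Big|\Big\|_2\le\frac\alpha{\sqrt m}. \tag{12}$$

The same bound holds with time reversed.

*Step 2: positions.* The difference $\hat q_b-q_b$ solves Eq. 10 with the measure $\nu_m$, with $v=\hat z_{b-1}-z_{b-1}$, and with

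$$e_b(s)=-\int(s-u)_+\nabla V_n(q_b(u))\,d(\nu_m-\nu_\infty).$$

By Eq. 11, the gradient in this integral is bounded by $2\rho$. Lemma 1(c) and Eq. 12 show that $\Delta=\max_b\|\hat q_b-q_b\|_\infty$ satisfies

$$\|\Delta\|_2\le4B\rho/\sqrt m. \tag{13}$$

*Step 3: Jacobians of one trajectory.* Let $P_b=\partial z_b/\partial z_{b-1}$ and $M_b=\partial z_b/\partial\xi_b$. The variation of $q_b$ in the direction $(v,w)$ solves Eq. 10 with $e(s)=sw$ and $H(u,n)=\nabla^2V_n(q_b(u))$. By Lemma 1(a), the matrices $P_b,M_b,\hat P_b,\hat M_b$ all have norm at most one.

For a deterministic vector $a$, let $\lambda$ solve the adjoint equation

$$\lambda(u)=(h-u)a-\int(s-u)_+H(s,n)\lambda(s)\,\nu(ds,dn).$$

Then $\|\lambda\|_\infty\le|a|$. Take the inner product of Eq. 10 at $s=h$ with $a$, substitute for $(h-u)a$ from the adjoint equation, and exchange the integrals. This gives

$$a\cdot y(h)=a\cdot(v+hw)-\int H\lambda(u)\cdot(v+uw)\,d\nu .$$

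Consequently,

$$P_b^\top a=a-\int H\lambda\,d\nu,\qquad M_b^\top a=\lambda(0).$$

These formulas hold for both chains. To compare them, we use the decomposition

$$\hat H\hat\lambda\,d\nu_m-H\lambda\,d\nu_\infty=\hat H(\hat\lambda-\lambda)\,d\nu_m+(\hat H-H)\lambda\,d\nu_m+H\lambda\,d(\nu_m-\nu_\infty).$$

In the difference of the two adjoint equations, the first term contributes at most $\|\hat\lambda-\lambda\|_\infty/4$. The second contributes at most $\Lambda\Delta|a|$. The third is covered by Eq. 12, because $H\lambda$ is deterministic. Thus $\|\hat\lambda-\lambda\|_\infty$ has $L^2$ norm at most $C|a|(\Lambda\|\Delta\|_2+m^{-1/2})$. Applying the same decomposition in the formula for $P_b^\top a$, and using Eq. 13, we obtain

$$\|(\hat P_b-P_b)^\top a\|_2+\|(\hat M_b-M_b)^\top a\|_2\le C|a|\,\frac{1+B\Lambda\rho}{\sqrt m}. \tag{14}$$

*Step 4: the whole chain.* Define $a_B=\nabla\phi(z_B)$ and $a_{b-1}=P_b^\top a_b$. These vectors are deterministic, they satisfy $|a_b|\le2\rho$, and $\nabla_{\xi_b}G=M_b^\top a_b$. Define $\hat a_b$ in the same way, starting from $\hat a_B=m^{-1}\sum_i\nabla\phi_{n_i'}(\hat z_B)$. Then

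$$\|\hat a_B-a_B\|_2\le\|\Delta\|_2+2\rho/\sqrt m,$$

$$\hat a_{b-1}-a_{b-1}=\hat P_b^\top(\hat a_b-a_b)+(\hat P_b-P_b)^\top a_b .$$

Iterate this identity using $\|\hat P_b\|\le1$ and Eq. 14, and split $\hat M_b^\top\hat a_b-M_b^\top a_b$ in the same way. The result is

$$\|\nabla_{\xi_b}G_m-\nabla_{\xi_b}G\|_2\le CB\rho\,(1+B\Lambda\rho)/\sqrt m .$$

We square, sum over $b$, and average over $\xi$ using Eq. 9. This gives $C(B^5d+B^9\Lambda^2d^2)/m\le CB^9\omega d/m$. The first claim of the lemma follows from $|\nabla_\xi G|^2\le4B\rho^2$. ∎

### S.3. Accuracy of the Anchor

Set

$$\tau=\frac1{100B(1+B\Lambda R)},\qquad\eta=8BR\tau .$$

Then $1/\tau\le400B^3\sqrt\omega$, $\ \eta\le R$ and $B\Lambda\eta\le0.08$.

**Lemma 4.** *(a) If $\rho(\xi)\le R$, then $|\partial_t^kG(\xi,t)|\le5R^2\,k!\,\tau^{-k}$ on $[0,1]$.*

*(b) An exact trajectory with $|q(0)|\le R$ and $|q'(0)|\le R-1$ satisfies $\|q\|_\infty\le2R$ and $|\partial_s^k\nabla V(q(s))|\le5R\,k!\,\tau^{-k}$.*

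*Proof.* The derivatives exist because the vector field is $C^k$. They are determined recursively by the differentiated equations of motion, which involve only the derivatives of $\phi$ of order at most $k+1$ at the unperturbed points. We may therefore replace $\phi(q+y)$ by its Taylor polynomial $\Phi_q(y)$ of degree $k+1$, and let $y$ be complex.

Split $y$ into real and imaginary parts, whose norms sum to at most $\sqrt2|y|$. For $|y|\le\eta$, this gives

$$\|\nabla^2\Phi_q(y)-\nabla^2\phi(q)\|\le\sum_{i\ge1}(\sqrt2\Lambda|y|)^i\le3\Lambda|y|\le1. \tag{15}$$

(a) Fix $t$ and its exact trajectories $q_b$. After the replacement, the displacements at temperature $t+\zeta$ solve

$$y_b(s)=y_{b-1}(h)-\int_0^s(s-u)\big[\nabla^2V(q_b)y_b+\mathcal E_{q_b}(y_b,\zeta)\big]du,\qquad y_0=0,$$

where

$$\mathcal E_q(y,\zeta)=t\big[\nabla\Phi_q(y)-\nabla\phi(q)-\nabla^2\phi(q)y\big]+\zeta\nabla\Phi_q(y).$$

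Let $|q|\le R$, $|y|\le\eta$ and $|\zeta|\le\tau$. By Eq. 15, $|\mathcal E|\le2\Lambda\eta^2+4R\tau$, and $\mathcal E$ is Lipschitz in $y$ with constant $3\Lambda\eta+2\tau$. By Lemma 1(c), the linear map from the forcing $\mathcal E$ to the solution $(y_b)$ has norm at most $B$ in the supremum norm. Moreover,

$$B(2\Lambda\eta^2+4R\tau)\le\eta,\qquad B(3\Lambda\eta+2\tau)\le1/2 .$$

The fixed-point iteration started at zero therefore stays in the ball of radius $\eta$ and converges uniformly in $\zeta$. Its limit is holomorphic on $|\zeta|<\tau$. On this disc $|\Phi_{z_B}(y_B(h))|\le2R^2+2R\eta+\eta^2\le5R^2$, and Cauchy's estimate proves (a).

(b) Lemma 1(a) gives $\|q\|_\infty\le2R$, and then $\|q'\|_\infty\le R-1+h(1+2R)\le2R$. Fix $s$ and put $g(y)=q(s)+y+t\nabla\Phi_{q(s)}(y)$. On $|y|\le\eta$, this function is bounded by $5R$ and is 2-Lipschitz. Consider the map

$$y\mapsto\zeta q'(s)-\int_0^\zeta(\zeta-u)\,g(y(u))\,du$$

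on holomorphic functions on $|\zeta|<\tau$ that are bounded by $\eta$. It preserves this set, since $2R\tau+5R\tau^2/2\le\eta$, and it is a contraction. Cauchy's estimate for $g(y(\zeta))$ at the fixed point proves (b). ∎

**Lemma 5.** $\ \big(\mathbb E|\hat{\mathcal A}-\mathcal A(\xi^\circ)|^2\big)^{1/2}\le CB^3d\,\big[e^{-B/8}+(T\tau)^{-k}\big]$.

*Proof.* By Eq. 9 and $|\mathcal A|\le2\rho^2$, the event $\rho(\xi^\circ)>R$ contributes at most $CB^2d\,e^{-B/8}$. Assume from now on that $\rho(\xi^\circ)\le R$.

The Gauss–Legendre rule has positive weights and integrates $|\Pi g|^2$ exactly. Hence $\int_0^h|\Pi g|\le h\|g\|_\infty$ for every $g$, and the update in Eq. 5 is a contraction with constant $1/4$.

Compare one computed trajectory with the exact trajectory $q$ from the same position and momentum, and put $g=\nabla V(q)$. By Lemma 4(b), on each panel $g$ is within $5R(T\tau)^{-k}$ of a polynomial of degree less than $k$. So $\int_0^h|\Pi g-g|\le10hR(T\tau)^{-k}$. After $B$ updates, the error is therefore at most $CR[4^{-B}+(T\tau)^{-k}]$.

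The exact transition is non-expansive by Lemma 1(a). The projection does not increase the distance to the exact chain, which lies in the ball by Eq. 11. The errors of the $B$ trajectories thus at most add. Since $\phi$ is $2R$-Lipschitz on the ball, $G(\xi^\circ,t)$ is computed at each node with error at most $CBR^2[4^{-B}+(T\tau)^{-k}]$.

Finally, the temperature rule has positive weights that sum to one. By Lemma 4(a), its error on the exact function $G(\xi^\circ,\cdot)$ is at most $10R^2(T\tau)^{-k}$. Substituting $R^2=9B^2d$ finishes the proof. ∎

### S.4. Proofs of Theorem 1 and Corollary 1

*Cost.* The anchor uses $kT$ temperatures, $B$ trajectories per temperature, $B$ updates per trajectory and $kT$ full gradients per update. Each of the $J+1$ levels of the correction uses at most $CBK$ queries. This gives the stated count.

*Decomposition.* Let $\bar G(\xi)=\mathbb E_{t,S}\,G_K(\xi,t,S)$. The levels telescope, so $\mathbb E[\mathcal C\mid\xi^\circ]=\mathbb E\bar G-\bar G(\xi^\circ)$. By Eqs. 4 and 6, $\mathcal L-\hat{\mathcal L}=E_1+E_2+E_3$, where

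$$E_1=\hat{\mathcal A}-\mathcal A(\xi^\circ)+\mathbb E\mathcal A-\int_0^1\langle\phi\rangle_{\pi_t}dt,$$

$$E_2=(\mathcal A-\bar G)(\xi^\circ)-\mathbb E(\mathcal A-\bar G),\qquad E_3=\mathcal C-\mathbb E[\mathcal C\mid\xi^\circ].$$

*Bias.* Lemmas 2 and 5, together with $B\ge\kappa$, give $\mathbb EE_1^2\le\beta^2$. The terms $E_2$ and $E_3$ have mean zero, so Eq. 7 follows.

*Mean squared error.* The Poincaré inequality, Jensen's inequality and Lemma 3 give

$$\mathbb EE_2^2\le\mathbb E|\nabla_\xi G-\nabla_\xi G_K|^2\le CB^9\omega d/K .$$

Given $\xi^\circ$, the brackets in Eq. 6 are independent. Applying the Poincaré inequality with $(t,S)$ held fixed, and then Lemma 3, we get

$$\mathbb E\big[D_j(\xi,t,S)-D_j(\xi^\circ,t,S)\big]^2=2\,\mathbb E\operatorname{Var}(D_j\mid t,S)\le2\,\mathbb E|\nabla_\xi D_j|^2\le CB^9\omega d\,2^{-j}.$$

Therefore

$$\mathbb EE_3^2\le\sum_{j=0}^J\frac{2^j}K\,CB^9\omega d\,2^{-j}=CB^9\omega d\,\frac{J+1}K .$$

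Eq. 8 follows from $(E_1+E_2+E_3)^2\le3(E_1^2+E_2^2+E_3^2)$. This proves Theorem 1.

*Choice of parameters.* For a sufficiently large universal constant $C_1$, take

$$B=\lceil C_1\kappa\log(2\kappa d/\delta)\rceil,\qquad T=\big\lceil C_1B^3\sqrt\omega\,(B^3d/\delta)^{1/k}\big\rceil,$$

and let $K$ be the least power of two with $K/\log 2K\ge C_1B^9\omega d/\delta^2$. The right-hand side of Eq. 8 is then at most $\delta^2$. The cost is

$$\tilde O\big(k^2B^{8+6/k}\omega\,(d/\delta)^{2/k}N+B^{10}\omega d/\delta^2\big),$$

and $8+6/k\le11$. For an analytic model, take $k=\lceil2+\log(d/\delta)\rceil$, so that $(d/\delta)^{2/k}\le e^2$. If $d\le N$, then $\omega\le1+r^{-2}$. This proves Corollary 1. ∎

### S.5. Proof of Theorem 2

We use the terms $f_n(\theta)=\frac12\theta^\top A_n\theta+c_n$, up to a fixed additive constant, with $I/4\preceq A_n\preceq I$ and $c_n\ge0$. They arise from Gaussian regression with prior $\mathcal N(0,4I)$. Indeed, take a design with $C_n^\top C_n=A_n-I/(4N)$ whose last row is zero, and the response $(0,\dots,0,\sqrt{2c_n})$. With $\bar A=N^{-1}\sum_nA_n$,

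$$\mathcal L=\text{const}-\sum_nc_n-\tfrac12\log\det\bar A .$$

*The term $N$.* Let $A_n=I$, and let the $c_n$ be independent and uniform on $\{0,4\}$. If $Q<N$, some $c_n$ is never queried. The conditional variance of $\mathcal L$ given the answers is then at least $4>\delta^2$. Hence $Q\ge N$.

*Two distributions of models.* Now set $c_n=0$. We use Gaussian symmetric matrices, as in the matrix–vector lower bounds of [23, 24]. Let $W_n=(X_n+X_n^\top)/\sqrt2$, where the $X_n$ are independent $d\times d$ matrices of independent standard Gaussians. Put

$$A_n=(\tfrac12+a)I+\sigma W_n,\qquad\sigma=\frac1{80\sqrt d},\qquad a\in\{0,\alpha\},\qquad\alpha=\frac\sigma{\sqrt Q}.$$

It is known that $\mathbb P(\|W_n\|>2\sqrt d+u)\le2e^{-u^2/4}$ [25]. Since $d\ge\log N$, the event $\Omega=\{\max_n\sigma\|W_n\|\le1/8\}$ fails with probability at most $2Ne^{-16d}<0.01$. On $\Omega$, the model is admissible for both values of $a$. On any other input, we stop the algorithm after at most $Q$ queries.

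*The two values of $a$ are hard to distinguish.* Fix the internal randomness of the algorithm. The answer to a query is determined by $A_n\theta$, so we may assume that the queries to each matrix are orthonormal.

By rotational invariance and induction, given the past answers, the compression of $W_n$ to the orthogonal complement of its earlier queries is again a matrix of the same Gaussian type. The answer to a new query $v$ therefore has three parts:

* its components along the earlier queries, which are already known by symmetry;
* its component along $v$, which has law $\mathcal N(\frac12+a,2\sigma^2)$;
* an independent remainder, whose law does not depend on $a$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the transcript is at most $Q\alpha^2/(4\sigma^2)=1/4$. By Pinsker's inequality, the two error probabilities of any test of $a$ sum to at least $1-8^{-1/2}>0.6$.

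*An accurate estimate would distinguish them.* Let $\ell$ be the function equal to $\log$ on $[1/4,\infty)$ and continued linearly, with slope 4, below $1/4$. With $\bar W=N^{-1}\sum_nW_n$, define

$$Y_a=\tfrac12\operatorname{tr}\ell\big((\tfrac12+a)I+\sigma\bar W\big).$$

On $\Omega$, we have $Y_a=\frac12\log\det\bar A$, and all eigenvalues of $\bar A$ lie in $[1/4,1]$. Hence, on $\Omega$,

$$Y_\alpha-Y_0\ge\gamma:=\frac{d\alpha}2=\frac1{160}\sqrt{\frac dQ}.$$

The map $\frac12\operatorname{tr}\ell$ is $2\sqrt d$-Lipschitz in the Frobenius norm, and $\bar W$ has the law of $W_1/\sqrt N$. The Poincaré inequality gives $\operatorname{Var}Y_0\le8\sigma^2d/N$. By Chebyshev's inequality,

$$\mathbb P\big(|Y_0-\mathbb EY_0|\ge\gamma/4\big)\le\frac{512\,Q}{Nd}.$$

Suppose that $Q\le Nd/5120$ and $\delta\le\gamma/13$. Then this probability is at most $0.1$. The probability that $\Omega$ holds and the algorithm errs by at least $\gamma/4$ is at most $16\delta^2/\gamma^2<0.1$. Comparing the algorithm's estimate of $Y_a$ with $\mathbb EY_0+\gamma/2$ thus gives a test whose two error probabilities are each at most $0.21$. This is a contradiction.

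It follows that $Q>Nd/5120$ or $Q>d/(2080\,\delta)^2$. Together with $Q\ge N$, this proves the first claim.

*Full-batch algorithms.* Take all the $f_n$ equal. One evaluation of $F$ and $\nabla F$ is then one query to a single matrix. The argument above, applied with one matrix in place of $N$, shows that at least $cd\min\{\delta^{-2},1\}=cd$ evaluations are needed. Each of them is a pass. ∎
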